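# Rényi Differential Privacy of Shuffled Laplace SGD: The Last Iterate Halves the Exponent in Low Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Cao and Ge analyze shuffled SGD with $\ell_1$ clipping and Laplace noise. For $m$ users, $T$ epochs and local budget $\epsilon_0$, they obtain the approximate Rényi Differential Privacy (RDP) bound $2\lambda Te^{\epsilon_0}/(m-1)$ at order $\lambda$. Their bound pays for every iterate, although the algorithm returns only the last one. We ask how far it can be improved with no assumption on the loss, for one record per step, a constant step size, $\epsilon_0>1$ and $\lambda\ge2$.

The answer depends on the dimension $d$. For large $m$, the worst-case RDP of the last iterate is, up to absolute constant factors,
$$\frac{\lambda T}{m}\,e^{\epsilon_0/2+\Theta(\min\{d,\epsilon_0\})}.$$
Thus the exponent is asymptotically halved exactly when $d=o(\epsilon_0)$. In fixed dimension and with a noisy initial point, amplification persists until $\epsilon_0\approx2\log m$, twice the limit for shuffled messages. In contrast, when $d$ exceeds a constant multiple of $\epsilon_0^2mT$, a non-convex loss can use the noise as a clock. For large $m$, the original bound is then tight up to a factor $O(\epsilon_0)$.

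**Keywords:** Rényi Differential Privacy, Shuffle Model, Last Iterate, Lower Bounds

## 1. Introduction

Shuffling amplifies local differential privacy (LDP) [3, 4, 5]. If $m$ shuffled users each send an $\epsilon_0$-LDP message, the worst-case RDP [2] of the messages is of order $\lambda e^{\epsilon_0}/m$ for large $m$ [6, 7, 8]. Chen, Cao and Ge [1] derive the leading constant $2$ in the upper bound by a Gaussian approximation. They then apply it to a shuffled SGD with Laplace noise [1, Algorithm 1 and Theorem 3].

The lower bound of Girgis et al. [6] suggests that only this constant is left to improve. However, that lower bound concerns released messages, whereas the SGD algorithm releases a single vector. Hiding the iterates is known to help for smooth convex losses [9]. For unrestricted losses, known examples show that it need not help in subsampled Gaussian SGD [16, 17].

We show that, for the algorithm of [1] in low dimension, hiding the iterates helps for *every* loss. The factor $e^{\epsilon_0}$ can be replaced by $4^de^{\epsilon_0/2}$. We then construct losses showing that the exponent $\epsilon_0/2$ is optimal, that an exponential factor in $d$ is necessary, and that almost no gain remains in high dimension. Table 1 summarizes the results.

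| Method | Setting | Upper bound | Lower bound |
|---|---|---|---|
| Girgis et al. [6] | all messages | | $\Omega(e^{\epsilon_0})$ |
| Feldman et al. [8] | all messages | $O(e^{\epsilon_0})$ | |
| Chen et al. [1] | SGD, any $d$ | $2e^{\epsilon_0}$ (approximate) | |
| Theorems 1 and 2 | last iterate, $d\le\epsilon_0$ | $O(4^de^{\epsilon_0/2})$ | $\Omega(e^{cd}e^{\epsilon_0/2})$ |
| Theorem 3 | last iterate, $d\ge C\epsilon_0^2mT$ | | $\Omega(e^{\epsilon_0}/\epsilon_0)$ |

**Table 1.** RDP per epoch in units of $\lambda/m$, for $\epsilon_0>1$ and large $m$. The theorems give the precise ranges.

## 2. Preliminaries and Notations

Throughout, $\epsilon_0>1$, $\lambda\ge2$ and $r=\epsilon_0/2$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Two datasets are neighboring if one is obtained from the other by replacing one record. All proofs are in the appendix.

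**Definition 1 (RDP [2]).** Let $D^\lambda(P\|Q)=\frac1{\lambda-1}\log\mathbb E_Q(dP/dQ)^\lambda$. A mechanism is $(\lambda,\epsilon)$-RDP if its output laws on any two neighboring datasets have $D^\lambda\le\epsilon$.

We consider Algorithm 1 of [1] with one record per user ($n=m$ in the notation there), so that each step is $\epsilon_0$-LDP in all the data it reads. Each epoch visits the users in a fresh uniform order. With clipping bound $B$ and step size $\eta$, a step on record $x$ is
$$\theta\leftarrow\theta-\eta\left(\frac1m\cdot\frac{\nabla\ell(\theta,x)}{\max\{1,\|\nabla\ell(\theta,x)\|_1/B\}}+\mathrm{Lap}\Big(\frac{2B}{\epsilon_0m}\Big)^{\otimes d}\right).$$
Measuring $\theta$ in units of $2\eta B/(\epsilon_0m)$ puts this in the following form.

**Definition 2 (Shuffled Laplace SGD).** A measurable map $F:\mathbb R^d\to\mathbb R^d$ is *admissible* if $\|F(\theta)-\theta\|_1\le r$ for all $\theta$. Each record $x$ has an admissible map $F_x$. If $x(t)$ is the record visited at time $t$, then
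$$\theta_t=F_{x(t)}(\theta_{t-1})+\xi_t,\qquad t=1,\dots,mT,$$
where the $\xi_t$ are independent with density $p(z)=2^{-d}e^{-\|z\|_1}$. The output is $\theta_{mT}$. The start is *fixed* if $\theta_0$ is a given point, and *noisy* if $\theta_0$ is a given point plus one draw from $p$.

For either start, $\epsilon^*(\lambda)$ denotes the least $\epsilon$ such that the output is $(\lambda,\epsilon)$-RDP for every infinitely differentiable loss. We impose neither convexity nor a bound on curvature.

Our baseline is the following result, composed over $T$ epochs.

**Proposition 1 (Feldman et al. [8, Corollary 4.3 and errata]).** If $\lambda\le cm/(\epsilon_0e^{\epsilon_0})$, then the whole sequence of iterates is $(\lambda,C\lambda Te^{\epsilon_0}/m)$-RDP.

## 3. Privacy Amplification by Shuffling for the Last Iterate

### 3.1 The RDP Upper Bound for Arbitrary Losses

Call the user whose record changes the *target*. If we delete the target from the schedule, the other users run a reference chain. Reinserting the target adds a displacement of norm at most $r$ and one extra noise vector. Since the intermediate iterates are hidden, we can absorb both into the preceding noise vector.

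The target is thus compared with doing nothing, at distance $\epsilon_0/2$. The usual analysis compares it with another user, at distance $\epsilon_0$. The factor $4^d$ below pays for the extra noise vector.

**Theorem 1.** Let $m\ge100\,\epsilon_0(56\lambda)^de^{\epsilon_0/2}$. For all admissible maps and all $T\ge1$, shuffled Laplace SGD is $(\lambda,\epsilon)$-RDP with
$$\epsilon=\frac{17\,\lambda T\,4^de^{\epsilon_0/2}}{m}\qquad\text{for a noisy start,}$$
$$\epsilon=\frac{80\,\lambda T\,4^de^{\epsilon_0/2}}{m}+\frac{4\lambda e^{4\epsilon_0}}{m^2}\qquad\text{for a fixed start.}$$

The proof applies unchanged to clipping in any norm with noise density proportional to $e^{-\|z\|}$, because $\|\xi\|$ always has the Gamma$(d,1)$ law.

### 3.2 The RDP Lower Bounds

Our constructions turn the first coordinate into a counter. Ordinary users keep it near the center of one of a row of wells of half-width $R$. Noise moves it to another well at a rate of about $e^{-R}$ per step. The target pushes it to the rim, so it advances with constant probability once per epoch.

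In one dimension we can take $R=\epsilon_0/2$. Further coordinates can detect the target's extra noise vector, which permits wider wells.

**Theorem 2.** For either start, all $d,T\ge1$ and all $m\ge5\epsilon_0$,
$$\epsilon^*(\lambda)\ge cT\min\Big\{1,\ \frac{\lambda}{m}\,e^{\epsilon_0/2+c\min\{d,\epsilon_0\}}\Big\}.$$

Combining Theorems 1 and 2 with Proposition 1 gives the following.

**Corollary 1.** Fix $d,\epsilon_0,\lambda,T$ and either start. For all sufficiently large $m$,
$$c\,e^{c\min\{d,\epsilon_0\}}\le\frac{m\,\epsilon^*(\lambda)}{\lambda T\,e^{\epsilon_0/2}}\le C\,4^{\min\{d,\epsilon_0\}}.$$

In high dimension, the spread of the coordinates that nobody updates reveals the elapsed time. The wells can then move at a speed close to $\epsilon_0/2$ per step. Ordinary users follow them and the target steps the other way, so $R$ is close to $\epsilon_0$.

**Theorem 3.** For either start, if $m\ge5\epsilon_0$ and $d\ge C\epsilon_0^2mT$, then
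$$\epsilon^*(\lambda)\ge cT\min\Big\{1,\ \frac{\lambda e^{\epsilon_0}}{\epsilon_0m}\Big\}.$$

### 3.3 Comparison of RDP Bounds for the Last Iterate

Privacy amplification by iteration [9, 10] and its shuffled versions [11, 12] treat smooth convex losses. Among these, Sordello et al. [12] are closest to our setting, since they study shuffled projected SGD and allow Laplace noise. Bounds for non-convex losses use a bounded domain or regularity of the gradient [13, 14, 15]. Theorem 1 needs none of these assumptions.

Annamalai [16] and Steinke et al. [17] give losses for which the last iterate of subsampled Gaussian SGD retains the leakage of the whole trajectory. We borrow their idea of storing evidence in the parameter. Their updates can be much larger than one record's contribution, since they come from a batch or an unclipped regularizer. Here the storage must be maintained within one clipped gradient per step, and Theorem 1 shows that this restriction matters. Cebere et al. [18] report empirical signs of amplification for non-convex losses with small batches.

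Several of our tools are known. Averages of likelihood ratios are standard for shuffling [5, 6], and their integer moments are used for random allocation [20]. Hiding one extra step of a Markov chain is related to the zero-two law [21]. Our lower bounds use group privacy [2, 19] and an elementary version of Alberti's approximation of vector fields by gradients [22].

## 4. Application to Noise Calibration

The noise scale is proportional to $1/\epsilon_0$, so one wants the largest $\epsilon_0$ at which amplification still occurs. Theorems 1–3 and Proposition 1 locate it in two regimes.

**Corollary 2.** Fix $\lambda$, $T$ and $a>0$. Let $\epsilon_0=a\log m$ and $m\to\infty$.

1. For fixed $d$ and a noisy start, $\epsilon^*(\lambda)\to0$ if and only if $a<2$. In that case $\epsilon^*(\lambda)=\Theta(m^{a/2-1})$.
2. For $d\ge C\epsilon_0^2mT$ and either start, $\epsilon^*(\lambda)$ tends to zero if $a<1$ and stays bounded away from zero if $a>1$.

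In the first regime, one can therefore use asymptotically half the noise scale prescribed by [1, Theorem 3], whatever the loss.

## 5. Conclusion

For arbitrary losses and large $m$, the factor $e^{\epsilon_0}$ in the privacy bound for shuffled Laplace SGD improves to $e^{(1/2+o(1))\epsilon_0}$ exactly when $d=o(\epsilon_0)$. For $d\ge C\epsilon_0^2mT$, it can improve by at most a factor $O(\epsilon_0)$.

We have not determined the exact exponent between these ranges, or whether the last factor $\epsilon_0$ is necessary. Our constants are not optimized, and Theorem 1 gives no gain at the small budgets used in the experiments of [1].

## A. Appendix

We use data processing, monotonicity of $D^\lambda$ in $\lambda$, joint convexity of $e^{(\lambda-1)D^\lambda}$, and two further facts.

**Fact 1 [2].** $D^\lambda(P\|Q)\le\frac{\lambda-1/2}{\lambda-1}D^{2\lambda}(P\|M)+D^{2\lambda}(M\|Q)$.

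**Fact 2 [19].** If $|\log(dP/dQ)|\le\beta$, then $D^\lambda(P\|Q)\le\lambda\beta^2/2$.

### A.1 Proof of Theorem 1

Write $V=4^de^r$.

**Lemma A.1.** Start at a point $w$ and add one noise vector. Then perform $n\ge0$ steps, each consisting of an admissible map followed by noise. Let $L_n(w,z)p(z)$ be the density of the total displacement. For every $j\ge1$,
$$\|L_n(w,\cdot)\|_{L^j(p)}\le\big(e^{(1-1/j)r}j^d\big)^n.$$
In particular, under $p$ the function $L_1$ has mean $1$ and second moment at most $V$. Moreover, $L_1\ge2^{-d}e^{-r}$.

*Proof.* The displacement is $\nu+\xi$, where the last noise vector $\xi$ is independent of $\nu$. If $\xi^{(1)},\dots,\xi^{(n)}$ are the earlier noise vectors, then $\|\nu\|_1\le nr+\sum_l\|\xi^{(l)}\|_1$. Also,
$$L_n(w,z)=\mathbb E_\nu\,\frac{p(z-\nu)}{p(z)}.$$
For fixed $\nu$, the ratio has mean $1$ under $p$ and lies between $e^{-\|\nu\|_1}$ and $e^{\|\nu\|_1}$. Its $L^j(p)$ norm is therefore at most $e^{(1-1/j)\|\nu\|_1}$. The claims follow from Minkowski's inequality and the identity $\mathbb Ee^{s\|\xi\|_1}=(1-s)^{-d}$ for $s<1$. ∎

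We first treat the noisy start under the weaker hypothesis
$$m\ge100\,\epsilon_0(14\lambda)^de^r.\tag{1}$$
Put $q=\lceil2\lambda\rceil$, so that $4\le q\le2.5\lambda$. Since $\log V\le1.9\,d\epsilon_0$ and $\lambda d4^d\le\frac27(14\lambda)^d$, condition (1) implies
$$m-1\ge2(2eq)^de^r,\qquad m\ge72qV\log V.\tag{2}$$

**Step 1: the reference chain.** Condition on the relative order of the other users in every epoch. By joint convexity, it suffices to bound the conditional divergence.

The chain without the target uses noise vectors $\xi_0,\dots,\xi_{T(m-1)}$, where $\xi_0$ belongs to the start. Call their indices *slots*, and let $w_i$ be the state just before $\xi_i$ is added. In epoch $\tau$, the target is inserted after a uniform slot in
$$\{(\tau-1)(m-1),\dots,\tau(m-1)\},$$
independently across epochs. The first and last of these are *end slots*, and the other $m-2$ are *interior*. Consecutive epochs share an end slot, so slot $i$ receives $n_i\in\{0,1,2\}$ insertions.

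Merge each insertion into the displacement of its slot. The output is then the same function of the slot displacements for both datasets. Relative to independent noise, these displacements have density
$$\Lambda=\mathbb E_{\text{insertions}}\prod_iL_{n_i}(w_i,\xi_i).$$
Let $\Lambda_0,\Lambda_1$ correspond to the two records of the target. Below, expectations of $\Lambda$ are taken under independent noise.

**Step 2: positive moments.** Expand $\Lambda^q$ using $q$ independent copies of the insertion positions, and fix these positions. Suppose that $j\ge1$ copies use a given slot, with $n$ insertions in total. By Hölder's inequality and Lemma A.1, the factor for this slot has conditional expectation at most $(e^{(1-1/j)r}j^d)^n$ given the earlier slots.

At an interior slot $n=j$, so the bound equals
$$a(j)=e^{(j-1)r}j^{jd},\qquad a(1)=1.$$
At an end slot, write $n=j_1+j_2$ according to the two epochs. We have $j\le n$ and $n^n\le(2j_1)^{j_1}(2j_2)^{j_2}$. The bound is thus at most $b(j_1)b(j_2)$, where
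$$b(j)=e^{jr}(2j)^{jd},\qquad b(0)=1.$$

These deterministic bounds multiply, and their product factors over epochs. Within an epoch, specify the two sets of copies at the end slots, and the sets of two or more copies that share an interior slot. A set of size $j$ contributes a probability factor of at most $(m-1)^{-j}$ in the first case and $(m-1)^{1-j}$ in the second. Dropping the requirement that the sets be disjoint bounds the expected contribution of the epoch by $(1+\Sigma_1)^2e^{\Sigma_2}$, where
$$\Sigma_1=\sum_{j=1}^q\binom qj\frac{b(j)}{(m-1)^j},\qquad \Sigma_2=\sum_{j=2}^q\binom qj\frac{a(j)}{(m-1)^{j-1}}.$$

In both sums, (2) shows that the ratio of consecutive terms is at most
$$\frac q{j+1}\cdot\frac{e^r(2e(j+1))^d}{m-1}\le\frac{(2eq)^de^r}{m-1}\le\frac12.$$
Hence $\Sigma_1\le qV/(m-1)$ and $\Sigma_2\le q(q-1)V/(m-1)$, and
$$\log\|\Lambda\|_q\le\frac{T(q+1)V}{m-1}.\tag{3}$$

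**Step 3: negative moments.** Keeping only interior insertions gives $\Lambda\ge\prod_\tau A_\tau$, where $A_\tau=\frac1m\sum_iL_1(w_i,\xi_i)$ is summed over the interior slots of epoch $\tau$. Fix an epoch, condition on all slots before its interior, and write $A=A_\tau$. Lemma A.1 gives $A\ge1/V$.

Apply $e^{-x}\le1-x+x^2/2$, valid for $x\ge0$, to each summand in turn. For $t\ge1$ this gives
$$\mathbb Ee^{t(1-A)}\le\exp\Big(\frac{2t}m+\frac{t^2V}{2m}\Big)\le e^{t^2V/m}.$$
Taking $t=m/(6V)$ shows that $\mathbb P(A<2/3)\le e^{-m/(36V)}$.

For $y\le1/3$ we have $(1-y)^{-q}\le\frac12(1+e^{2qy})$. Indeed, the logarithm of the right side divided by the left side vanishes at $0$ and has derivative $q[\tanh(qy)-y/(1-y)]$. This derivative has the sign of $y$, because $q\ge4$ and $\tanh x\ge x/(1+x)$ for $x\ge0$. Therefore
$$\mathbb EA^{-q}\le\tfrac12\big(1+e^{4q^2V/m}\big)+V^qe^{-m/(36V)}.$$
By (2), the last term is at most $e^{-m/(72V)}\le27V/m\le2q^2V/m$. So $\mathbb EA^{-q}\le e^{4q^2V/m}$, and conditioning epoch by epoch yields
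$$\log\|1/\Lambda\|_q\le4TqV/m.\tag{4}$$

Since $q\ge2\lambda-1$, Hölder's inequality gives $\mathbb E\Lambda_1^\lambda\Lambda_0^{1-\lambda}\le\|\Lambda_1\|_q^\lambda\|1/\Lambda_0\|_q^{\lambda-1}$. By (3) and (4), the divergence is at most
$$\frac{2T(q+1)V}{m-1}+\frac{4TqV}m\le\frac{17\lambda TV}m.$$

**Step 4: the fixed start.** Let $P_0,P_1$ be the two output laws, now without conditioning on the orders. Let $P_0',P_1'$ be these laws given that the target is not first in the first epoch. Steps 1–3 apply to $P_0',P_1'$: slot $0$ is absent, and the first insertion is uniform on the remaining $m-1$ slots. The hypothesis of the theorem is (1) at order $4\lambda$, so
$$D^{4\lambda}(P_1'\|P_0')\le68\lambda TV/m.$$

If the target is first, swapping it with a uniform other position gives a uniform order in which it is not first. The swap alters two steps, so it changes the trajectory density by a factor of at most $e^{2\epsilon_0}$. Thus $1-1/m\le dP_i/dP_i'\le1+\beta$ with $\beta=e^{2\epsilon_0}/m$, which implies $|\log(dP_i/dP_i')|\le\beta$. Applying Fact 1 twice and then Fact 2,
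$$D^\lambda(P_1\|P_0)\le\tfrac32D^{2\lambda}(P_1\|P_1')+\tfrac76D^{4\lambda}(P_1'\|P_0')+D^{4\lambda}(P_0'\|P_0)\le\frac{80\lambda TV}m+4\lambda\beta^2.\qquad∎$$

### A.2 Lemmas for the Lower Bounds

We use two records, whose maps are called *hold* and *kick*. Let $\mathbb E_j$ refer to the dataset with $j$ kick records and $m-j$ hold records.

By translating the loss, we may place a fixed start at $0$, or center a noisy start at $F_{\rm hold}(0)$. A noisy start is then one additional hold from $0$. In both cases the chain starts at $0$ and makes at most $mT+1$ steps.

**Lemma A.2.** Take any two admissible maps and an integer $1\le J\le\min\{\lambda,m\}$. Suppose that a function $h$ of the output satisfies, for absolute constants $c_1,C_1>0$ and some $K>0$,
$$\mathbb E_Jh\ge c_1JT,\qquad\log\mathbb E_0e^{sh}\le C_1s^2mT/K\quad(0<s\le1).$$
Then $\epsilon^*(\lambda)\ge cT\min\{1,JK/m\}$.

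*Proof.* We first show that the algorithm is $(\lambda,\epsilon^*(\lambda))$-RDP for all admissible maps, including those that are not gradient steps. Write $F=\mathrm{id}-g$. Tile $\mathbb R^d$ by cubes $Q$ of side $2^{-n}$, one of them centered at $0$. Let $g_Q$ be the average of $g$ over $Q$, except that $g_Q=g(0)$ on the central cube. Let $\chi_Q$ be smooth, supported inside $Q$, and equal to $1$ on the concentric cube of relative volume $1-2^{-n}$.

The losses $\ell_n(\theta)=\sum_Q\chi_Q(\theta)\langle g_Q,\theta\rangle$ are smooth. By Lebesgue differentiation and Borel–Cantelli, their clipped gradients converge to $g$ almost everywhere and at $0$. The trajectory densities therefore converge almost everywhere, and in $L^1$ by Scheffé's lemma. Fatou's lemma, along a subsequence, transfers the RDP bound to the limit.

Now put $\lambda'=\lambda/(\lambda-1)$ and $\psi_j(s)=s^{-1}\log\mathbb E_je^{sh}$, which is nondecreasing in $s$. Hölder's inequality and RDP give
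$$\psi_{j+1}(s)\le\psi_j(\lambda's)+\epsilon^*(\lambda)/s.$$
Since $(\lambda')^J\le(\lambda')^\lambda\le4$, for $s\le1/4$ we obtain
$$c_1JT\le\psi_J(s)\le\psi_0(4s)+\frac{J\epsilon^*(\lambda)}s\le\frac{4C_1smT}K+\frac{J\epsilon^*(\lambda)}s.$$
With $s=\min\{1/4,\ c_1JK/(8C_1m)\}$, this gives $\epsilon^*(\lambda)\ge c_1sT/2$. ∎

Next we define the function that reads the counter. Fix $R\ge300$. For $-R\le x<R$, put
$$f(x)=\alpha\sinh x,\qquad H(x)=\alpha\Big(R\sinh x-\frac x2\cosh x\Big),$$
where $\alpha>0$ is chosen so that $H(-R)=-1/2$. Extend both functions by $f(x+2R)=f(x)+1$ and $H(x+2R)=H(x)+1$. Let $\rho(x)$ be the distance from $x$ to $2R\mathbb Z$, and let $Z$ be a standard Laplace variable.

**Lemma A.3.** The functions $f$ and $H$ are increasing, and $H(y)=\mathbb Ef(y+Z)$. Moreover:

1. The map $\Phi=H^{-1}\circ f$ satisfies $|\Phi(x)-x|\le\log R$ and $e^{\rho(\Phi(x))}\le1+3e^{\rho(x)}/R$.
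2. For integers $i\ge0$, $\mathbb E(f(Z)-i)_+=\mathbb E(-f(Z)-i)_+\le2e^{-(2i+1)R}$.
3. If $\mathbb Ee^{|W|}\le3/2$, then $H(y-1)\le\mathbb EH(y+W)\le H(y+1)$ for all $y$.

*Proof.* Since $y\coth y\le1+y$,
$$\tfrac R3\,\alpha\sinh y\le H(y)\le R\,\alpha\sinh y\qquad(0\le y\le R).\tag{5}$$
In particular $\alpha\sinh R\le3/(2R)$, so the jumps of $f$ are upward. The function $H$ is $C^1$, piecewise $C^2$ and of linear growth, and $H-H''=f$ almost everywhere. Convolution with the Laplace density inverts $1-d^2/dx^2$. Hence $H(y)=\mathbb Ef(y+Z)$, and $H$ is an increasing bijection.

(1) By periodicity and symmetry, it suffices to take $0<x\le R$ and $y=H^{-1}(\alpha\sinh x)$. By (5), $\sinh x/\sinh y\in[R/3,R]$. Thus $y<x$ and $e^{x-y}\le\sinh x/\sinh y\le R$. Also $e^y\le1+2\sinh y\le1+3e^x/R$.

(2) Differentiating the convolution gives $2\mathbb Ef(Z)_+=H'(0)\le\alpha R\le4e^{-R}$. Memorylessness gives $\mathbb E(f(Z)-i)_+=e^{-2Ri}\mathbb Ef(Z)_+$. Finally, $f$ is odd almost everywhere.

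(3) The derivative $H'$ is the convolution of the Laplace density with a positive measure, so $\log H'$ is $1$-Lipschitz. Hence
$$|\mathbb EH(y+W)-H(y)|\le H'(y)\,\mathbb E(e^{|W|}-1)\le H'(y)/2,$$
whereas $|H(y\pm1)-H(y)|\ge(1-e^{-1})H'(y)$. ∎

**Definition A.1 (Counter).** Admissible hold and kick maps, together with a function $X:\mathbb R^d\to\mathbb R$ with $X(0)=0$, form a *counter of height $R$* if the following holds. Along every fixed sequence of at most $mT+1$ holds and kicks from $0$, the values $X_t=X(\theta_t)$ can be written as $X_t=Y_t+W_t+Z_t$, where:

- **(C1)** For some $\sigma$-field $\mathcal G_t$, both $X_{t-1}$ and $Y_t$ are measurable, $\mathbb E[e^{|W_t|}\mid\mathcal G_t]\le3/2$, and $Z_t$ is standard Laplace and independent of $(\mathcal G_t,W_t)$.
- **(C2)** At a hold, $\mathbb E[H(Y_t+W_t)\mid\mathcal G_t]=f(X_{t-1})$.
- **(C3)** At a kick, $Y_t-X_{t-1}\ge1+\log R$. If the previous step is a hold, then also $\mathbb P(Y_t-X_{t-1}\ge R)\ge1/2$.

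Condition (C2) says that a hold preserves the mean of $f(X_t)$. By continuity and monotonicity it has a unique solution $Y_t$. By Lemma A.3, this solution satisfies
$$|Y_t-\Phi(X_{t-1})|\le1,\qquad|Y_t-X_{t-1}|\le1+\log R.\tag{6}$$

**Lemma A.4.** If a counter of height $R\ge300$ exists and $m\ge4\lceil R\rceil$, then $\epsilon^*(\lambda)\ge cT\min\{1,\lambda e^R/m\}$.

*Proof.* We verify the hypotheses of Lemma A.2 with $h=f\circ X$, $K=e^R$ and $J=\min\{\lfloor\lambda\rfloor,\lceil me^{-R}\rceil\}$. This suffices, because $JK/m\ge\min\{\lambda e^R/(2m),1\}$.

*Fluctuations without kicks.* Let $0<s\le1$, and let $\Psi$ be the piecewise linear interpolant of $z\mapsto e^{sz}$ at the integers. Then $\Psi(z)\ge e^{sz}$, and the slope of $\Psi$ jumps at $i$ by $\kappa_i=2(\cosh s-1)e^{si}\le2s^2e^{si}$.

Condition on $\mathcal G_t$, and let $j=\lfloor f(X_{t-1})\rfloor$. If $\Psi_j$ is the affine function that agrees with $\Psi$ on $[j,j+1]$, then
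$$\Psi(z)=\Psi_j(z)+\sum_{i\ge0}\big[\kappa_{j+1+i}(z-j-1-i)_++\kappa_{j-i}(j-i-z)_+\big].$$
Put $z=f(X_t)$. By (C2), the affine term has conditional mean $\Psi(f(X_{t-1}))$. By (6), $2Rj-1\le Y_t\le2R(j+1)+1$. A shift by $W_t\pm1$ multiplies the Laplace density by at most $e^{1+|W_t|}$. So by Lemma A.3(2), each positive part with index $i$ has conditional mean at most $3e\cdot e^{-(2i+1)R}$.

Summing over $i$ and using $e^{sj}\le\Psi(f(X_{t-1}))$, we get
$$\mathbb E[\Psi(f(X_t))\mid\mathcal G_t]\le(1+Cs^2e^{-R})\,\Psi(f(X_{t-1})).$$
Since $\Psi(f(0))=1$, it follows that $\log\mathbb E_0e^{sh}\le Cs^2mTe^{-R}$.

*Drift with kicks.* Fix the schedule. Holds preserve $\mathbb Ef(X_t)$. At a kick, Lemma A.3 and (C3) give
$$\mathbb E[f(X_t)\mid\mathcal G_t]\ge H(Y_t-1)\ge H(X_{t-1}+\log R)\ge f(X_{t-1}).\tag{7}$$

Call a kick *rested* if the $\lceil R\rceil$ steps before it are holds. At a hold, (6), (C1) and Lemma A.3(1) give
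$$\mathbb Ee^{\rho(X_t)/2}\le3\sqrt e\,\Big(1+\sqrt{3/R}\;\mathbb Ee^{\rho(X_{t-1})/2}\Big)\le5+\tfrac12\mathbb Ee^{\rho(X_{t-1})/2}.$$
As $\rho\le R$, just before a rested kick we have $\mathbb Ee^{\rho(X_{t-1})/2}\le11$. Hence $\mathbb P(\rho(X_{t-1})>8)<1/4$.

By (C3), with probability at least $1/4$ both $\rho(X_{t-1})\le8$ and $Y_t-X_{t-1}\ge R$. On this event, (5) shows that the gain in (7) is at least
$$H(R-9)-f(8)\ge\frac{\sinh(R-9)}{6\sinh R}-\frac{3\sinh8}{2R\sinh R}\ge e^{-12}.$$
So each rested kick raises the mean by at least $e^{-12}/4$, and no step lowers it.

In each epoch, a given kick is rested with probability at least
$$1-\frac{\lceil R\rceil}m-\frac{(J-1)\lceil R\rceil}{m-1}\ge\frac12,$$
because $J-1\le me^{-R}$. Therefore $\mathbb E_Jh\ge cJT$. ∎

### A.3 Proof of Theorem 2

Write $\theta=(x,u)\in\mathbb R\times\mathbb R^k$ and $\xi_t=(Z_t,\zeta_t)$. Both maps leave any further coordinates unchanged. In every construction, the kick is $(x,u)\mapsto(x+r,u)$. Unless stated otherwise, $\mathcal G_t=\sigma(\theta_{t-1})$.

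**Bounded budgets.** Suppose $\epsilon_0<600$. Let the hold be the identity, and put $h=x/2$ and $J=\min\{\lfloor\lambda\rfloor,m\}$. Then $\mathbb E_Jh=JTr/2$ and $\log\mathbb E_0e^{sh}\le s^2mT$ for $s\le1$. Lemma A.2 with $K=1$ proves both Theorem 2 and Theorem 3 in this range.

From now on $r\ge300$. Every height below satisfies $r\le R\le\epsilon_0$, so $m\ge5\epsilon_0$ implies $m\ge4\lceil R\rceil$.

**One coordinate.** Take $R=r$, $X=x$ and $W_t=0$, and let the hold be $\Phi$. This is a counter. Lemma A.4 then proves the theorem whenever
$$k:=\min\{d-1,\lfloor r/8\rfloor\}<256,$$
since $\min\{d,\epsilon_0\}$ is bounded in that case.

**Detecting the extra noise.** Suppose $k\ge256$. Put $v=k/256$ and $R=r+v$, and define
$$S(u)=\frac1k\sum_{i=1}^k\cos u_i,\qquad\phi(u)=v\,\mathbf 1\{S(u)\le3/8\},\qquad X=x+\phi(u).$$
The Laplace characteristic function is $1/(1+\omega^2)$. So for independent noise vectors $\zeta,\zeta'$, we have $\mathbb ES(\zeta)=1/2$ and $\mathbb ES(\zeta+\zeta')=1/4$. Hoeffding's inequality gives
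$$\mathbb P(\phi(\zeta)=v)\le e^{-2v},\qquad\mathbb P(\phi(\zeta+\zeta')=0)\le e^{-2v}.\tag{8}$$

The hold rounds $u$ to a nearest point of $2\pi\mathbb Z^k$ and replaces $x$ by the solution $Y$ of $\mathbb EH(Y+\phi(\zeta))=f(X)$. Then $W_t=\phi(\zeta_t)$, and (8) gives $\mathbb Ee^{|W_t|}\le1+e^{-v}<3/2$. Thus (C1) and (C2) hold. By (6), the displacement has norm at most $\pi k+v+1+\log R\le r$, so the hold is admissible.

At a kick, include $u_t$ in $\mathcal G_t$ and put $W_t=0$. Then
$$Y_t-X_{t-1}=r+\phi(u_t)-\phi(u_{t-1})\ge r-v\ge1+\log R.$$
If the previous step is a hold, then $u_{t-1}\equiv\zeta_{t-1}$ and $u_t\equiv\zeta_{t-1}+\zeta_t$ modulo $2\pi$. By (8), $Y_t-X_{t-1}=R$ with probability at least $1-2e^{-2}>1/2$. This is (C3).

Finally, $R\ge\epsilon_0/2+\min\{d,\epsilon_0\}/4096-1$, and Lemma A.4 completes the proof. ∎

### A.4 Proof of Theorem 3

We keep the conventions of A.3 and assume $r\ge300$. Put
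$$k=d-1,\qquad N=mT+1,\qquad\gamma=\frac N{N+1},\qquad v=r-1-\log\epsilon_0,\qquad R=r+v.$$
Define
$$S(u)=\frac1k\sum_{i=1}^k\cos\frac{u_i}{\sqrt N},\qquad G(z)=v\,\frac{\log\max\{z,1/8\}}{\log\gamma}.$$
Then $\mathbb ES(u+\zeta)=\gamma S(u)$ for every $u$, and $G$ is $16vN$-Lipschitz.

The clock reading is $\phi(u)=G(S(u))$, and its predicted next value is $\bar\phi(u)=G(\gamma S(u))$. They satisfy
$$0\le\bar\phi(u)-\phi(u)\le v,\quad\text{with }\ \bar\phi(u)-\phi(u)=v\ \text{ if }S(u)\ge1/4.\tag{9}$$
Set $X=x+\phi(u)$. Neither map changes $u$, and at every step we put $W_t=\phi(u_t)-\bar\phi(u_{t-1})$.

**Condition (C1).** Condition on $u_{t-1}$. Then $|W_t|\le|U|$, where $U=16vN\,(S(u_t)-\gamma S(u_{t-1}))$. This is a sum of $k$ independent centered variables. The $i$th is bounded in absolute value by $\delta(|\zeta_{t,i}|+1)$, where $\delta=16v\sqrt N/k$.

For $\delta\le1/2$, Taylor's formula gives $\mathbb E\cosh U\le e^{Ck\delta^2}$. Also $\mathbb E|U|\le\sqrt{5k\delta^2}$. Since $e^{|U|}\le|U|+2\cosh U-1$, we get $\mathbb Ee^{|W_t|}\le3/2$ once $k\delta^2=256v^2N/k$ is below a small absolute constant. The hypothesis $d\ge C\epsilon_0^2mT$ ensures this.

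**Condition (C2).** The hold replaces $x$ by $Y-\bar\phi(u)$, where $Y$ solves
$$\mathbb EH\big(Y+\phi(u+\zeta)-\bar\phi(u)\big)=f(X).$$
This gives (C2). By (6) and (9), the displacement is
$$\big|(Y-X)-(\bar\phi(u)-\phi(u))\big|\le1+\log R+v\le r,$$
so the hold is admissible.

**Condition (C3).** At a kick,
$$Y_t-X_{t-1}=r+\bar\phi(u_{t-1})-\phi(u_{t-1})\ge r\ge1+\log R.$$
By (9), this difference equals $R$ when $S(u_{t-1})\ge1/4$. The variable $S(u_{t-1})$ has mean $\gamma^{t-1}\ge1/e$ and variance at most $1/k$. By Chebyshev's inequality, it is at least $1/4$ with probability at least $1-72/k\ge1/2$.

We have constructed a counter with $e^R=e^{\epsilon_0}/(e\,\epsilon_0)$. Lemma A.4 completes the proof. ∎
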